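# The Exact Price of Learning Clustered Tasks with One Wide Network

Claude

*Autonomous unpublished manuscript*

## Abstract

If $k$ easy tasks occupy $k$ separate clusters of the input space, how much data does one wide network need to learn them all? Agarwala et al. (2021) proved that, in the kernel regime, the answer is at most $\mathrm{poly}(k)$ times the total for the separate tasks. We determine the polynomial. For random centers in dimension $\Theta(\log k)$ and tasks of bounded degree, the sample complexity is $k^{\rho}$ up to polylogarithmic factors. The exponent $\rho$ is an explicit function of the dimension and the cluster radius, and it always exceeds 1. The two-layer ReLU network attains it. No dot-product kernel improves on it under any ridge penalty or stopping time, and no kernel of any form gives a better norm bound. We also show that every placement of the centers incurs a polynomial penalty, and that random placement is optimal to leading order when the clusters are small. As the clusters approach channel capacity, the exponential rate of the sample complexity tends to the Kabatiansky–Levenshtein bound for spherical codes.

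## 1 Introduction

A learner facing many unrelated tasks can sort the examples by task and fit a small model to each group. It can also pool the examples and fit one large model. Agarwala et al. (2021) call these approaches *modular* and *monolithic*, and ask how much the second one loses.

Their basic example encodes tasks by clusters. Task $i$ receives a center $c_i$, and its inputs lie at a fixed distance from $c_i$. They take the dimension to be at least $10\log k$, so that $k$ separated centers exist, and for lookup tables they obtain the centers by random hashing. Their Theorems 2 and 9 bound the sample complexity of a wide two-layer network by $\mathrm{poly}(k/\epsilon)$ times the sum of the individual complexities. This construction also supplies the lookup tables and equality tests in their results on programs.

The degree of the polynomial is left unspecified, and their introduction describes the cost as just the sum. Their experiments show only mild deterioration as $k$ grows. One might therefore expect that a better proof would remove the extra factor. We show that it cannot be removed, and we compute it.

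### 1.1 Our results

Fix an angle $\eta\in(0,\pi/2)$, and put $\alpha=\cos\eta$ and $s=\sin\eta$. Let $c_1,\dots,c_k$ be unit vectors in $\mathbb R^d$. To draw an example, choose $i$ uniformly from $[k]$ and $z$ uniformly from the unit vectors orthogonal to $c_i$, and reveal

$$x=\alpha c_i+sz,\qquad y=f_i(z).$$

This is the encoding of Agarwala et al., normalized so that $x$ is a unit vector. We take

$$k=\lceil e^{Rd}\rceil,\qquad 0<R<\ln(1/s),\qquad d\to\infty .$$

The limit $\ln(1/s)$ is the capacity. Below it, the caps of angle $\eta$ around the centers have vanishing total volume, so for random centers the nearest center identifies the task with high probability. Random centers are also pairwise $r$-separated with high probability for each fixed $r<e^{-2R}$. Small constant $\eta$ therefore gives the well-separated clusters of the original theorem.

For $0\le u\le\bar u:=(1-s)/(2s)$, write $w=1+2u$ and $\Delta=\sqrt{1-s^2w^2}$, and define

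$$h(u)=(1+u)\ln(1+u)-u\ln u,\qquad I(u)=u\ln\frac{\alpha w+\Delta}{\alpha w-\Delta}+\ln\frac{1+w}{1+s^2w+\alpha\Delta}.$$

The function $I$ increases from $0$ to $\ln(1/s)$ and lies strictly below $h$ for $u>0$. Our exponent is

$$\boxed{\ \rho=\frac{h(u_*)}{R}>1,\qquad\text{where } I(u_*)=R.\ }\tag{1}$$

We prove three results.

- With random centers, a wide two-layer ReLU network learns any bounded polynomial tasks of constant degree from $k^\rho\,\mathrm{polylog}\,k$ examples (Theorem 1).
- With $k^\rho/\mathrm{polylog}\,k$ examples, it does asymptotically no better than predicting zero, even when each task is a constant $\pm1$. For squared error, this holds for every dot-product kernel (Theorem 2).
- For every choice of centers, the network needs $k^{\rho_0}/\mathrm{polylog}\,k$ examples, for an explicit $\rho_0>1$. As $s\to0$, we have $\rho_0-1=\Theta(s^2)$ and $\rho-\rho_0=O(s^4)$ (Theorem 3).

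For comparison, each task lies in a linear space of dimension $\mathrm{polylog}\,k$, so a modular learner needs only $k\,\mathrm{polylog}\,k$ examples. When the radius is below a quarter of the separation, that learner can find the partition itself by thresholding distances. The price of pooling is thus $k^{\rho-1}$, up to polylogarithmic factors.

### 1.2 Related work

The closest result is the upper bound of Agarwala et al. (2021), which builds on the neural tangent kernel (NTK) analyses of Jacot et al. (2018) and Arora et al. (2019). We know of no earlier lower bound of the form $k^{1+\Omega(1)}$ for this problem. Dimension arguments (see Hsu, 2025) give only $\Omega(k)$, since the lookup tables on a fixed set of clusters span a space of dimension $k$.

Ghorbani et al. (2021) and Mei et al. (2022) show that kernel regression on the uniform sphere, with polynomially many samples in $d$, fits a polynomial of bounded degree. We borrow their division of a kernel into low and high degrees. Here, however, the degree is proportional to $d$ and the data lie on exponentially many clusters. Refinetti et al. (2021) separate kernels from trained networks on mixtures of a few Gaussians. Ganguli and Constantinescu (2026) give a separation for compositional targets.

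Babadi and Sompolinsky (2014) study random expansions of randomly labeled clusters through signal-to-noise calculations. The balance of bias against noise in our upper bound also appears, with Krawtchouk polynomials, in statistical decoding (Debris-Alazard and Tillich, 2017). Averaging a kernel over rotations to prove a lower bound is an idea used by Daniely et al. (2014).

## 2 Technical Overview

This section states the theorems informally and explains the exponent. Formal statements and proofs are in the appendices.

Let $P_j$ be the Gegenbauer polynomial for the unit sphere in $\mathbb R^d$, with $P_j(1)=1$. Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. The central quantity is

$$\Lambda_j=N_jP_j(\alpha)^2 .$$

For $j\approx ud$ we have $N_j\approx e^{dh(u)}$ and $\Lambda_j\approx e^{dI(u)}$. Equation (1) therefore says that the sample complexity is $N_j$ at the degree where $\Lambda_j$ reaches $k$.

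### 2.1 Learning clustered tasks

**Theorem 1.** (Informal) *For random centers and bounded polynomial tasks of constant degree, a wide two-layer ReLU network trained to convergence on $k^\rho\,\mathrm{polylog}\,k$ examples has vanishing error.*

Agarwala et al. use an approximate cluster indicator that is uniformly small on all other clusters. We use $P_j(c_i\cdot x)/P_j(\alpha)$ instead. It equals 1 on cluster $i$. At a point independent of $c_i$, it has mean zero and variance $1/\Lambda_j$. The interference from all the other tasks is thus negligible once $\Lambda_j\gg k$. The resulting function has degree about $j$, and the network learns it from about $N_j$ examples.

### 2.2 A matching lower bound

**Theorem 2.** (Informal) *Let the centers be random and the tasks be random signs. Every dot-product kernel needs $k^\rho/\mathrm{polylog}\,k$ examples to obtain nontrivial squared error, with any ridge penalty or stopping time. For the ReLU NTK this also holds for absolute error. For any normalized kernel, a function with nontrivial squared error has squared norm at least $k^\rho/\mathrm{polylog}\,k$.*

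The main step is an extremal inequality (Lemma 2). Among degree-$j$ harmonics of unit norm, the zonal one has the largest mean square on a cluster, namely $\Lambda_j$. This holds for all degrees up to $\bar u(d-2)$, which is why the theorem extends to capacity.

Suppose that $\Lambda_j\ll k$. Matrix concentration then shows that polynomials of degree at most $j$ have comparable norms on the data and on the whole sphere. Such polynomials can explain only about a $\Lambda_j/k$ fraction of the variance of random labels. Higher degrees cannot contribute until there are about $N_j$ examples.

### 2.3 Choosing the centers

Let $u_0$ solve $h(u_0)=R$, and put $\rho_0=2-I(u_0)/R>1$.

**Theorem 3.** (Informal) *However the centers are placed, a wide two-layer ReLU network needs $k^{\rho_0}/\mathrm{polylog}\,k$ examples to learn a random lookup table.*

Averaging over a cluster multiplies a degree-$j$ harmonic by $P_j(\alpha)$. Fitting $k$ arbitrary averages requires degrees with $N_j\gtrsim k$, and at those degrees the multiplier is a negative power of $k$.

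For fixed $R$ and $s\to0$, both $\rho$ and $\rho_0$ equal

$$1+\frac{u_0(1+u_0)}{R}\,s^2+O(s^4).\tag{2}$$

## 3 Numerical Values

The following values of $\rho$ are computed from (1).

| Cluster angle $\eta$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ |
|---|---|---|---|---|
| $d=10\ln k$ | 1.015 | 1.065 | 1.18 | 1.52 |
| $R\to\ln(1/s)$ | 1.22 | 1.38 | 1.60 | 1.93 |

In the first entry, the cluster radius is less than a third of the separation. The penalty there is small, which is consistent with the experiments of Agarwala et al.

At capacity, $\rho$ tends to $h(\bar u)/\ln(1/s)$. The numerator is the upper bound of Kabatiansky and Levenshtein (1978) on the rate of spherical codes with minimum angle $\eta$. The denominator is the classical volume lower bound on that rate. The ratio grows as $\ln(1/\alpha)+O(1)$ when $\alpha\to0$, so no single polynomial in $k$ covers all decodable cluster codes.

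## 4 Conclusion and Future Work

In logarithmic dimension, the polynomial overhead for cluster-coded tasks is unavoidable in the kernel regime. For random centers, we have determined it up to polylogarithmic factors.

We do not know whether designed centers can achieve an exponent below $\rho$; Theorem 3 leaves only the interval $[\rho_0,\rho]$. Our lower bounds concern regression, and the threshold for classification error could differ. It also remains open whether gradient training outside the kernel regime attains $k^{1+o(1)}$ examples up to capacity.

## A Theoretical Results

Throughout, $\eta$ and $R$ are fixed and $d$ is sufficiently large. "With high probability" means with probability $1-o(1)$. Implied constants may depend on $\eta$, $R$, the degree of the tasks, and the constants in Definition 1. Centers are independent and uniform unless stated otherwise.

Let $\sigma$ be the uniform measure on the sphere and $\|\cdot\|$ the norm of $L^2(\sigma)$. Let $\mu_c$ be the law of $\alpha c+sz$, and put $\mu=\frac1k\sum_i\mu_{c_i}$. Let $\hat\mu$ be the empirical measure of the training inputs $x_1,\dots,x_n$. We write $\nu(F)=\int F\,d\nu$, and set

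$$m=d-2,\qquad D_j=\sum_{l\le j}N_l,\qquad S_j=\sum_{l\le j}\Lambda_l .$$

### A.1 Kernel learning

Kernels are continuous and positive semidefinite. We write $\|F\|_K$ for the reproducing kernel Hilbert space (RKHS) norm, $H$ for the training Gram matrix, and $\mathbf y$ for the vector of training labels.

**Definition 1.** A kernel $K(x\cdot x')$ is *slowly decaying* if $K(t)=\sum_{q\ge0}b_qt^q$, where $K(1)\le1$ and $b_q\ge b(q+1)^{-b'}$ for constants $b,b'>0$.

Agarwala et al. work with $b'=2$. Their ReLU NTK is $\kappa((1+t)/2)$, where $\kappa(x)=x/4+x\arcsin(x)/(2\pi)$. It is slowly decaying because $\kappa$ has nonnegative coefficients, and its $x^{2q}$ term alone contributes $\Omega(q^{-3/2})\binom{2q}{q}4^{-q}=\Omega(q^{-2})$ to $b_q$.

**Definition 2.** A *spectral predictor* is a function $F=\sum_a\theta_aK(x_a,\cdot)$ with $\theta=\phi(H)\mathbf y$, where $\phi\ge0$ and $t\phi(t)\le1$ for all $t\ge0$.

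This includes ridge regression, gradient flow from zero stopped at any time, and the minimum-norm interpolant. The last two describe an infinitely wide network trained on squared loss from zero initial output. If $H$ is invertible, then

$$\|F\|_K^2=\theta^{\mathsf T}H\theta\le|\mathbf y|^2/\lambda_{\min}(H).\tag{3}$$

For a kernel $Q$ and a probability measure $\nu$, let $\lambda(Q,\nu)$ be the norm of the integral operator of $Q$ on $L^2(\nu)$. Equivalently, it is the best constant in

$$\nu(F^2)\le\lambda(Q,\nu)\,\|F\|_Q^2 .\tag{4}$$

It is monotone and subadditive in $Q$, and convex in $\nu$. If $Q'$ is a kernel with $Q'(x,x)\le1$, then the pointwise product satisfies

$$\lambda(QQ',\nu)\le\lambda(Q,\nu).\tag{5}$$

Indeed, write $Q'=\sum_e\psi_e\otimes\psi_e$. Then $\langle g,(QQ')g\rangle=\sum_e\langle g\psi_e,Q(g\psi_e)\rangle\le\lambda(Q,\nu)\,\nu(g^2)$.

We use two published concentration results.

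**Fact 1** (Tropp, 2012, Theorem 1.1). *Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $L$, and let $M=\mathbb EX$.*

*(a) Except with probability $2De^{-\lambda_{\min}(M)/(10L)}$, the spectrum of $X$ lies in $[\frac12\lambda_{\min}(M),\frac32\lambda_{\max}(M)]$.*

*(b) If $\lambda_{\max}(M)\le L$ and $t\ge e$, then $\Pr(\lambda_{\max}(X)\ge tL)\le D(e/t)^t$.*

**Fact 2** (Srebro et al., 2010, Theorem 1, applied to an RKHS ball). *Suppose that $K(x,x)\le1$ and $|y|\le1$, and fix $M\ge1$. With probability at least $1-1/n$, every $F$ with $\|F\|_K^2\le M$ and zero training error has squared test error $O(M\log^3n/n)$.*

### A.2 Harmonics on a cluster

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Then $V_j=\bigoplus_{l\le j}\mathcal H_l$ is the space of polynomials of degree at most $j$ on the sphere. We have $N_l=\frac{2l+m}{l+m}\binom{l+m}{l}$ and $N_l\le N_{l+1}\le dN_l$. We also regard $P_l$ as the kernel $P_l(x\cdot x')$.

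**Fact 3** (Atkinson and Han, 2012, Chapter 2; Schoenberg, 1942).

1. $N_lP_l$ is the reproducing kernel of $\mathcal H_l\subset L^2(\sigma)$. In particular, $|P_l|\le1$ on $[-1,1]$ and $\int P_l(c\cdot x)^2d\sigma(c)=1/N_l$.
2. $\mu_c(G)=P_l(\alpha)G(c)$ for $G\in\mathcal H_l$.
3. $tP_l=\pi_lP_{l+1}+(1-\pi_l)P_{l-1}$, where $\pi_l=(l+m)/(2l+m)$.
4. $(1-t^2)P_l''-(d-1)tP_l'+l(l+m)P_l=0$.
5. In the coordinates $x=tc+\sqrt{1-t^2}\,z$, each $G\in\mathcal H_l$ equals $\sum_{q=0}^l(1-t^2)^{q/2}P_l^{(q)}(t)Y_q(z)$, where $Y_q$ is a harmonic of degree $q$ on the unit sphere of $c^\perp$.
6. $P_l(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.
7. Every dot-product kernel has the form $K=\sum_l\beta_lP_l$, with $\beta_l\ge0$ and $\sum_l\beta_l=K(1)$. If $G$ has components $G_l\in\mathcal H_l$, then $\|G\|_K^2=\sum_l(N_l/\beta_l)\|G_l\|^2$.

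The first lemma is a ratio asymptotic of a standard type (cf. Kuijlaars and Van Assche, 1999). We prove it with the error term that we need.

**Lemma 1.** *The function $I$ increases from $I(0)=0$ to $I(\bar u)=\ln(1/s)$, and $0<I'<h'$ on $(0,\bar u)$. For fixed $u_1<\bar u$, uniformly in $l\le u_1m$,*

$$\ln N_l,\ \ln D_l=d\,h(l/m)+O(\ln d),\qquad \ln\Lambda_l,\ \ln S_l=d\,I(l/m)+O(\ln d).$$

*Proof.* Let $r(u)=(\alpha w+\Delta)/(w+1)$. This is the larger root of

$$\frac{1+u}{1+2u}\,r+\frac{u}{1+2u}\,\frac1r=\alpha .$$

We have $r(0)=\alpha$, and $1$ is never a root, so $r<1$. The left side increases with $u$ when $r<1$, and increases with $r$ at the larger root. Hence $r$ is decreasing. Differentiating $I$ and using $\alpha^2w^2-\Delta^2=w^2-1$ gives

$$I'(u)=\ln\frac{\alpha w+\Delta}{\alpha w-\Delta}=h'(u)+2\ln r(u).\tag{6}$$

Together with evaluation at the endpoints, this proves the first sentence.

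Put $\gamma_l=P_{l+1}(\alpha)/P_l(\alpha)$. By Fact 3(3), $\gamma_0=\alpha$ and $\gamma_l=T_l(\gamma_{l-1})$, where

$$T_l(x)=\frac{\alpha-(1-\pi_l)/x}{\pi_l}.$$

The map $T_l$ is increasing and concave on $x>0$, and it fixes $r(l/m)$. Its derivative at that point is $(\alpha w-\Delta)/(\alpha w+\Delta)$, which is at most a constant $\chi<1$ for $l/m\le u_1$.

Let $e_l=\gamma_l-r(l/m)$, so that $e_0=0$. Since $r$ is decreasing and Lipschitz on $[0,u_1]$, induction gives

$$0\le e_l\le\chi\,\big(e_{l-1}+O(1/d)\big).$$

In particular, all the ratios are defined and positive, and $e_l=O(1/d)$. Summing logarithms gives $\ln P_l(\alpha)=m\int_0^{l/m}\ln r+O(1)$.

Stirling's formula gives the estimate for $N_l$, and (6) then gives the estimate for $\Lambda_l$. The sums $D_l$ and $S_l$ obey the same estimates because $h$ and $I$ are increasing. ∎

In particular, for each fixed real $B$ and each integer $j=u_*m+B\ln d+O(1)$,

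$$N_j,\ D_j=k^\rho\,d^{\,h'(u_*)B+O(1)},\qquad \Lambda_j,\ S_j=k\,d^{\,I'(u_*)B+O(1)},\tag{7}$$

where the $O(1)$ terms do not depend on $B$.

As $s\to0$ we have $r(u)=1-s^2w/2+O(s^4)$ for bounded $u$. Hence $h(u)-I(u)=s^2u(1+u)+O(s^4)$ and $u_*=u_0+O(s^2)$. This proves (2), because $R(\rho-1)=(h-I)(u_*)$ and $R(\rho_0-1)=(h-I)(u_0)$.

**Lemma 2.** *If $l\le\bar um$, then $\mu_c(G^2)\le\Lambda_l\|G\|^2$ for all $G\in\mathcal H_l$. Consequently, for $j\le\bar um$,*

$$\lambda(P_j,\mu_c)\le P_j(\alpha)^2,\qquad \mu_c(G^2)\le S_j\|G\|^2\quad\text{for all }G\in V_j .$$

*Proof.* The terms in Fact 3(5) are orthogonal under both $\sigma$ and $\mu_c$. For the term of order $q$, the ratio of the squared norm under $\mu_c$ to that under $\sigma$ is $A_q^2$, where

$$A_q=\frac{s^qP_l^{(q)}(\alpha)}{\sqrt{J_q}},\qquad J_q=\int(1-t^2)^qP_l^{(q)}(t)^2\,d\sigma .$$

Since $A_0^2=\Lambda_l$, it suffices to show that $A_0\ge A_1\ge\dots\ge A_l>0$.

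Put $\omega_q=\sqrt{(l-q)(l+q+m)}$. Differentiating Fact 3(4) $q$ times gives

$$(1-t^2)P_l^{(q+2)}-(d-1+2q)\,t\,P_l^{(q+1)}+\omega_q^2P_l^{(q)}=0 .$$

Under $\sigma$, the density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. Integration by parts therefore gives $J_{q+1}=\omega_q^2J_q$. Evaluating the differential equation at $\alpha$ and setting $A_{l+1}=0$, we obtain

$$\omega_qA_q+\omega_{q+1}A_{q+2}=(d-1+2q)\frac{\alpha}{s}A_{q+1}\qquad(0\le q<l).$$

The hypothesis $l\le\bar um$ implies that $2\omega_q\le2\sqrt{l(l+m)}\le m\alpha/s$ for every $q$. The coefficient on the right is thus at least $\omega_q+\omega_{q+1}$. Whenever $A_{q+1}\ge0$, it follows that

$$\omega_q(A_q-A_{q+1})\ge\omega_{q+1}(A_{q+1}-A_{q+2}).$$

Downward induction from $A_l>0=A_{l+1}$ proves the claim.

The first consequence follows from (4) and $\|G\|_{P_j}^2=N_j\|G\|^2$. For the second, use $\mu_c(G^2)^{1/2}\le\sum_{l\le j}\sqrt{\Lambda_l}\,\|G_l\|$ and Cauchy–Schwarz. ∎

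**Lemma 3.** *For every $A>0$ there is $\tau\in(0,1)$ with the following properties. For all unit vectors $c,x'$, we have $\mu_c(|x\cdot x'|>1-\tau)\le e^{-Ad}$. For all $l$ and all $|t|\le1-\tau$,*

$$|P_l(t)|\le e^{-Ad}+e^{-\tau^2l/2}.\tag{8}$$

*Moreover, for any centers and any $n\le k^{\rho+2}$, with high probability $|x_a\cdot x_{a'}|\le1-\tau$ for all $a\ne a'$, for a suitable constant $\tau$. On this event, a slowly decaying kernel has $\lambda_{\min}(H)\ge d^{-O(1)}$.*

*Proof.* A subset of diameter $\delta\le1$ of the unit sphere in $\mathbb R^{d-1}$ has measure at most $\delta^{d-2}$. The event $|x\cdot x'|>1-\tau$ confines $z$ to two sets of diameter at most $2\sqrt{2\tau}/s$. This gives the first bound for small $\tau$. The same argument gives $\Pr(|\xi|>1-\tau)\le e^{-Ad}$. By Fact 3(6),

$$|P_l(t)|\le\mathbb E\big(1-(1-t^2)(1-\xi^2)\big)^{l/2},$$

and (8) follows.

A union bound with $A>2(\rho+2)R$ gives the separation of the sample. Take $q=\lceil\ln(2n)/\tau\rceil=O(d)$. The matrix $[(x_a\cdot x_{a'})^q]$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. The other powers give positive semidefinite matrices, so $\lambda_{\min}(H)\ge b_q/2$. ∎

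The next lemma compares different degrees.

**Lemma 4.**

*(a) A slowly decaying kernel has $\beta_l\ge d^{-O(1)}$ for all $l\le\bar um$.*

*(b) For each $j$, a slowly decaying kernel can be written as $K=K_0+P_jK'$. Here $K_0$ is a nonnegative combination of $P_0,\dots,P_{j-1}$, and $K'$ is a dot-product kernel with $K'(1)\le1$.*

*(c) If $\nu$ is a mixture of measures $\mu_c$, then $\sup_{l>j}\lambda(P_l,\nu)\le O(d^3)\,\lambda(P_j,\nu)+e^{-\omega(d)}$.*

*Proof.* Let $X_q$ be the Markov chain on the nonnegative integers that moves from $l$ to $l+1$ with probability $\pi_l$, and to $l-1$ otherwise. By Fact 3(3),

$$t^qP_j(t)=\mathbb E\,[P_{X_q}(t)\mid X_0=j].$$

Below level $l$, the drift is at least $m/(2l+m)$. By optional stopping, the expected time to reach $l$ from any $j\le l$ is at most $l(2l+m)/m$. With $T=\lceil2l(2l+m)/m\rceil$, Markov's inequality gives

$$\sum_{q\le T}\Pr(X_q=l\mid X_0=j)\ge\tfrac12 .\tag{9}$$

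For (a), take $j=0$. Then $\beta_l\ge\frac12\min_{q\le T}b_q$, and $T=O(d)$.

For (b), start the chain at $0$ and let $\zeta$ be its hitting time of $j$. The strong Markov property gives

$$t^q=\mathbb E\,[P_{X_q}(t)\mathbf 1_{\zeta>q}]+P_j(t)\sum_{q'\le q}\Pr(\zeta=q')\,t^{q-q'} .$$

Multiply by $b_q$ and sum over $q$.

For (c), first let $j<l\le d^2$, so that $T=O(d^3)$. By (9), the kernel $2P_j\sum_{q\le T}t^q-P_l$ is positive semidefinite. By (5), $\lambda(P_l,\nu)\le2(T+1)\lambda(P_j,\nu)$.

Now let $l>d^2$. The Hilbert–Schmidt bound and Lemma 3 give, for every fixed $A$,

$$\lambda(P_l,\mu_c)^2\le\iint P_l(x\cdot x')^2\,d\mu_c\,d\mu_c\le2e^{-Ad}+e^{-\tau^2d^2/2}.$$

Convexity in $\nu$ completes the proof. ∎

### A.3 Learnability of clustered tasks

**Theorem 4** (formal version of Theorem 1). *Fix a slowly decaying kernel and an integer $p$. There is a constant $C$ such that the following holds. Let $f_1,\dots,f_k$ be polynomials of degree at most $p$ on $\mathbb R^d$, bounded by 1 in absolute value on the unit ball and chosen independently of the centers. Let $n=\lceil k^\rho d^C\rceil$. Then with high probability*

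$$\mathbf y^{\mathsf T}H^{-1}\mathbf y\le n/d^4,$$

*and the minimum-norm interpolant has squared test error $O(1/d)$.*

*Proof.* Let $A$ be a large constant, chosen below. By (7), we can choose $j=u_*m+O(\ln d)$ with $\Lambda_j\ge kd^A$, and then choose $C$ so that $n\ge N_{j+p}$. Define

$$G_i(x)=f_i\!\left(\frac{x-\alpha c_i}{s}\right)\frac{P_j(c_i\cdot x)}{P_j(\alpha)},\qquad F^*=\sum_iG_i\in V_{j+p}.$$

On cluster $i$, the function $G_i$ equals the label. On the whole sphere, the first factor has absolute value at most $M=(4/s)^p$, by Chebyshev's bound on the growth of a polynomial along a line.

Fix $x$. As a function of $c_i$, the first factor has degree at most $p<j$, while the second lies in $\mathcal H_j$. The variables $G_i(x)$ are therefore independent, with mean zero and variance at most $M^2/\Lambda_j$. Hence

$$\mathbb E\|F^*\|^2\le M^2d^{-A}.$$

A training input $x_a$ from cluster $i$ is independent of the other centers, and $F^*(x_a)-y_a=\sum_{i'\ne i}G_{i'}(x_a)$. So the vector $\mathbf e$ of training residuals satisfies $\mathbb E|\mathbf e|^2\le nM^2d^{-A}$. By Markov's inequality, with high probability

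$$\|F^*\|^2\le d^{1-A},\qquad|\mathbf e|^2\le nd^{1-A}.$$

By Lemma 4(a), $\|F^*\|_K^2\le d^{O(1)}N_{j+p}\|F^*\|^2$. The quantity $\sqrt{\mathbf y^{\mathsf T}H^{-1}\mathbf y}$ is the least norm of an interpolant. Adding to $F^*$ an interpolant of $-\mathbf e$ and using Lemma 3, we get

$$\mathbf y^{\mathsf T}H^{-1}\mathbf y\le2\|F^*\|_K^2+\frac{2|\mathbf e|^2}{\lambda_{\min}(H)}\le n\,d^{O(1)-A}.$$

The $O(1)$ term does not depend on $A$, so this is at most $n/d^4$ for large $A$. Finally, condition on the centers and apply Fact 2, using $\log n=O(d)$. ∎

For the ReLU NTK, $\sqrt{2\mathbf y^{\mathsf T}H^{-1}\mathbf y/n}$ is the leading term of the generalization bound for bounded Lipschitz losses in Arora et al. (2019, Theorem 5.1). Theorem 4 therefore also gives vanishing error in those losses for their networks of polynomial width.

## B Lower Bounds

In this appendix, task $i$ is the constant $v_i$, where $v_1,\dots,v_k$ are independent uniform signs.

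### B.1 Two sampling lemmas

**Lemma 5.** *Suppose that $j\le\bar um$ and $S_j\le k/d^2$. With high probability over the centers,*

$$\tfrac12\|G\|^2\le\mu(G^2)\le\tfrac32\|G\|^2\quad\text{for all }G\in V_j.\tag{10}$$

*If also $n\ge d^2D_j$, then with high probability*

$$\tfrac14\|G\|^2\le\hat\mu(G^2)\le\tfrac94\|G\|^2\quad\text{for all }G\in V_j.\tag{11}$$

*Proof.* Represent quadratic forms in an $L^2(\sigma)$-orthonormal basis of $V_j$, whose dimension is $e^{O(d)}$. The forms $G\mapsto\mu_{c_i}(G^2)$ are independent, and their mean is the identity. By Lemma 2, their norms are at most $S_j$. Fact 1(a) gives (10).

Given the centers, the forms $G\mapsto G(x_a)^2$ are independent, with mean $G\mapsto\mu(G^2)$. Their norms equal $D_j$ by Fact 3(1). A second application of Fact 1(a) gives (11). ∎

The next argument is a variant of decoupling for Gram matrices (cf. Vershynin, 2012).

**Lemma 6.** *Let $Q$ be a kernel with unit diagonal, and let $\Gamma$ be its Gram matrix on $n\le e^{O(d)}$ independent points from $\nu$. Suppose that $n\lambda(Q,\nu)\le d^{-10}$, and that with high probability every off-diagonal entry of $\Gamma$ has absolute value at most $d^{-5}$. Then $\lambda_{\min}(\Gamma)\ge1/2$ with high probability.*

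*Proof.* Given $x_a$, the variables $\Gamma_{aa'}^2\mathbf 1[|\Gamma_{aa'}|\le d^{-5}]$ for $a'\ne a$ are independent and at most $d^{-10}$. By (4), their means sum to at most $d^{-10}$. Apply Fact 1(b) with $t=d^2$ and take a union bound over $a$. With high probability,

$$\sum_{a'\ne a}\Gamma_{aa'}^2\le d^{-8}\quad\text{for every }a.\tag{12}$$

Halve the index set recursively. This produces $n-1$ splits on $O(d)$ levels. Consider one split into sets $U,U'$, and condition on the points in $U'$. The rows $g_a=(\Gamma_{aa'})_{a'\in U'}$ for $a\in U$ are independent, and (4) gives $\mathbb E\,g_ag_a^{\mathsf T}\preceq\lambda(Q,\nu)\Gamma_{U'U'}$.

If $\|\Gamma_{U'U'}\|_{\rm op}\le2$, then Fact 1(b) applies to the matrices $g_ag_a^{\mathsf T}\mathbf 1[|g_a|^2\le d^{-8}]$ with $L=d^{-8}$. Their sum has norm at most $d^{-6}$, except with probability $e^{-\omega(d)}$. Under (12), no row is truncated. Thus with high probability, simultaneously for all splits,

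$$\|\Gamma_{U'U'}\|_{\rm op}\le2\quad\Longrightarrow\quad\|\Gamma_{UU'}\|_{\rm op}\le d^{-3}.$$

By induction from the singletons, each diagonal block at height $\ell$ is within $\ell d^{-3}$ of the identity in operator norm. So $\Gamma$ is within $O(d^{-2})$ of the identity. ∎

### B.2 Random centers

**Theorem 5** (formal version of Theorem 2). *Each of the following holds for a sufficiently large constant $C$. In (a) and (b), the kernel may depend on $d$, $R$ and $\eta$, but it is fixed before the centers and signs are drawn.*

*(a) Let $K$ be any kernel with $K(x,x)\le1$. With high probability, every $F$ with $\|F\|_K^2\le k^\rho d^{-C}$ has squared test error at least $1-o(1)$.*

*(b) Let $K$ be any dot-product kernel, and let $n\le k^\rho d^{-C}$. With high probability, every spectral predictor has squared test error at least $1-o(1)$.*

*(c) Let $K$ be slowly decaying, let $n\le k^\rho d^{-C}$, and let $\phi$ be chosen without using the labels. Then the spectral predictor has expected absolute test error at least $1-o(1)$, even if its output is clipped to $[-1,1]$.*

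*Proof.* By (7), we can fix $j=u_*m-O(\ln d)$ with $S_j\le k/d^2$ and $N_j\ge k^\rho d^{-O(1)}$. Let $\mathcal E$ be the event (10). On $\mathcal E$ we have $\lambda(P_j,\mu)\le3/(2N_j)$, so Lemma 4(c) gives

$$\sup_{l>j}\lambda(P_l,\mu)\le O(d^3)/N_j.\tag{13}$$

**Claim.** *Fix a kernel $Q$ with $Q(x,x)\le1$. With high probability, every function $F=G+F_1$ with $G\in V_j$ and $\|F_1\|_Q^2\le N_j/d^5$ has squared test error at least $1-o(1)$.*

To prove the claim, we work in $L^2$ of the joint law of $(i,x)$, with inner product $\langle\cdot,\cdot\rangle_\mu$. The label is the unit vector $y(i,x)=v_i$. Let $\Pi$ be the orthogonal projection onto $V_j$ in this space, and let $g=y-\Pi y$.

By Fact 3(1) and 3(2), the function $Z_i(x)=\sum_{l\le j}N_lP_l(\alpha)P_l(c_i\cdot x)$ satisfies $\|Z_i\|^2=S_j$ and $\mu_{c_i}(G)=\sigma(Z_iG)$ for all $G\in V_j$. On $\mathcal E$, therefore,

$$\|\Pi y\|_\mu^2=\sup_{0\ne G\in V_j}\frac{\langle y,G\rangle_\mu^2}{\mu(G^2)}\le2\Big\|\frac1k\sum_iv_iZ_i\Big\|^2 .$$

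The right side has mean $2S_j/k\le2/d^2$. So with high probability

$$\langle g,y\rangle_\mu=1-\|\Pi y\|_\mu^2\ge1-1/d .$$

Let $Q[g]=\mathbb E\,[g(i,x)Q(x,x')g(i',x')]$, where the expectation is over two independent test examples. Rotating all the centers by an orthogonal matrix $U$ preserves their law and the event $\mathcal E$. It has the same effect on $Q[g]$ as replacing $Q(x,x')$ by $Q(Ux,Ux')$. Hence the expectation of $\mathbf 1_{\mathcal E}Q[g]$ is unchanged if we replace $Q$ by its average over all such $U$.

That average is $\sum_l\beta_lP_l$ with $\beta_l\ge0$ and $\sum_l\beta_l\le1$. For $l\le j$ we have $P_l[g]=0$, because $g\perp V_j$. For $l>j$ we have $P_l[g]\le\lambda(P_l,\mu)$, because $\|g\|_\mu\le1$. By (13) and Markov's inequality, $Q[g]\le d^4/N_j$ with high probability.

For $F$ as in the claim, it follows that

$$|\langle g,F\rangle_\mu|=|\langle g,F_1\rangle_\mu|\le\|F_1\|_Q\sqrt{Q[g]}\le d^{-1/2}.$$

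Thus $\|y-F\|_\mu\ge\langle g,y-F\rangle_\mu\ge1-o(1)$, which proves the claim.

*Part (a).* Apply the claim with $Q=K$ and $G=0$.

*Part (b).* Take $C$ large enough that $n\le N_j/d^{14}$. Write $K=\sum_l\beta_lP_l$ and $\beta=\sum_{l>j}\beta_l$. If $\beta=0$, then every spectral predictor lies in $V_j$, and the claim applies.

Otherwise let $Q=\beta^{-1}\sum_{l>j}\beta_lP_l$, with Gram matrix $\Gamma$. On $\mathcal E$, (13) gives $n\lambda(Q,\mu)\le d^{-10}$. Since $j=\Omega(d)$, Lemma 3 shows that with high probability the off-diagonal entries of $\Gamma$ are $e^{-\Omega(d)}$. Lemma 6, applied conditionally on the centers, now gives $\lambda_{\min}(H)\ge\beta\lambda_{\min}(\Gamma)\ge\beta/2$.

A spectral predictor is the sum of an element of $V_j$ and $F_1=\beta\sum_a\theta_aQ(x_a,\cdot)$. By (3),

$$\|F_1\|_Q^2=\beta^2\,\theta^{\mathsf T}\Gamma\theta\le\beta\,\theta^{\mathsf T}H\theta\le2n\le N_j/d^5 .$$

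The claim applies.

*Part (c).* Let $\mathbf 1_i$ indicate the training examples from task $i$, and let $n_i$ be their number. Let $W_i$ be the predictor with coefficient vector $\phi(H)\mathbf 1_i$. Then $F=\sum_iv_iW_i$, and the functions $W_i$ do not depend on the signs. We show that with high probability

$$\frac1k\sum_i\mu_{c_i}\big(\min\{1,|W_i|\}\big)=o(1).\tag{14}$$

In words, a task's own examples have almost no influence on the predictions for that task.

If $n<d^2$, then all but $d^2$ of the $W_i$ vanish, and (14) is immediate. Otherwise, redefine $j$ as the largest integer with $d^2D_j\le n$. Then

$$n<d^2D_{j+1}=O(d^4)N_j .$$

By (7) and monotonicity of $D_j$ and $S_j$, for any constant $A\ge2$ a large enough $C$ ensures that $j\le u_*m$ and $S_j\le kd^{-A}$. We may therefore assume (11) and the conclusion of Lemma 3.

Write $K=K_0+K_1$ with $K_1=P_jK'$, as in Lemma 4(b). Split $W_i=W_i^0+W_i^1$ accordingly, keeping the coefficient vector $\theta=\phi(H)\mathbf 1_i$ in both parts. Then $W_i^0\in V_j$, and

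$$\hat\mu(W_i^2)=\frac{|H\theta|^2}{n}\le\frac{n_i}{n},\qquad\|W_i^1\|_{K_1}^2\le\theta^{\mathsf T}H\theta\le d^{O(1)}n_i .$$

By (5), (11) and Lemma 2,

$$\lambda(K_1,\hat\mu)\le\frac{9}{4N_j}\le\frac{d^{O(1)}}{n},\qquad\lambda(K_1,\mu_{c_i})\le\frac{\Lambda_j}{N_j}\le\frac{d^{O(1)}S_j}{n}.$$

The first bound and (4) give $\hat\mu((W_i^1)^2)\le d^{O(1)}n_i/n$. By the triangle inequality, a bound of the same form holds for $\hat\mu((W_i^0)^2)$, and by (11) it holds for $\|W_i^0\|^2$. Lemma 2 then gives

$$\mu_{c_i}\big((W_i^0)^2\big)\le d^{O(1)}S_j\,n_i/n .$$

The second bound and (4) give the same estimate for $\mu_{c_i}((W_i^1)^2)$. Summing over $i$, we obtain

$$\frac1k\sum_i\mu_{c_i}(W_i^2)\le d^{O(1)}\frac{S_j}{k}\le d^{O(1)-A}.$$

The $O(1)$ term does not depend on $A$, so (14) follows for large $A$.

Finally, let $\psi$ be the identity or the clipping map. Both are 1-Lipschitz. At a test point $x$ from task $i$, flipping $v_i$ changes $F(x)$ by $2|W_i(x)|$. Hence

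$$\mathbb E_{v_i}|\psi(F(x))-v_i|\ge1-\mathbb E_{v_i}[v_i\psi(F(x))]\ge1-|W_i(x)| .$$

The left side is also nonnegative, so averaging and (14) complete the proof. ∎

### B.3 Arbitrary centers

**Theorem 6** (formal version of Theorem 3). *There is a constant $C$ such that the following holds for any unit vectors $c_1,\dots,c_k$ and any dot-product kernel with $K(1)\le1$. With high probability over the signs, every $F$ with $\|F\|_K^2\le k^{\rho_0}d^{-C}$ has absolute test error at least $1/2-o(1)$.*

*If $K$ is slowly decaying, there is also a constant $C'$ such that, for $n\le k^{\rho_0}d^{-C'}$, with high probability every spectral predictor has absolute test error at least $1/2-o(1)$.*

*Proof.* Since $u_0<u_*<\bar u$, Lemma 1 gives an integer $j=u_0m-O(\ln d)$ with

$$D_j\le k/d,\qquad P_j(\alpha)^2=\Lambda_j/N_j\le k^{1-\rho_0}d^{O(1)}.$$

Two applications of Fact 3(2) give $P_l(\alpha)^2=\iint P_l\,d\mu_c\,d\mu_c\le\lambda(P_l,\mu_c)$. By Lemmas 4(c) and 2,

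$$\delta:=\sup_{l>j}P_l(\alpha)^2\le k^{1-\rho_0}d^{O(1)}.$$

Let $TF=(\mu_{c_i}(F))_{i\le k}$ be the vector of cluster averages. Write $F=G+F_1$, where $G\in V_j$ and $F_1$ lies in the RKHS of $K_1=\sum_{l>j}\beta_lP_l$, with $\|F_1\|_{K_1}\le\|F\|_K$. On that RKHS, the map $T$ has squared Hilbert–Schmidt norm

$$\sum_i\iint K_1\,d\mu_{c_i}\,d\mu_{c_i}\le k\delta .$$

So at most $k/d$ of its singular values exceed $\sqrt{d\delta}$. Let $L\subset\mathbb R^k$ be the span of their left singular vectors and of $TV_j$. The subspace $L$ has dimension at most $2k/d$ and does not depend on the signs. For large $C$,

$$\operatorname{dist}(TF,L)^2\le d\delta\,\|F\|_K^2\le k/d .$$

By Sauer's lemma, the vectors in $L$ have $e^{o(k)}$ distinct sign patterns. By Hoeffding's inequality and a union bound, with high probability $v$ differs from each of these patterns in at least $(1/2-o(1))k$ coordinates. Every vector in $L$ then has $\ell_1$ distance at least $(1/2-o(1))k$ from $v$. Therefore

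$$\frac1k\sum_i\mu_{c_i}(|F-v_i|)\ge\frac1k\|TF-v\|_1\ge\frac12-o(1)-d^{-1/2}.$$

For the last statement, (3) and Lemma 3 show that with high probability every spectral predictor has $\|F\|_K^2\le nd^{O(1)}$. ∎
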